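# Imaging through Scattering Media from One Gaussian Speckle Image: Exact Recovery of Objects on a Grid and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an object from a single image taken through an unknown scattering layer. The point spread function is a periodic Gaussian speckle pattern with $n$ modes in a convex pupil. The object is any nonnegative function on an $N$-point grid whose discrete Fourier transform has no zeros. We take $n$ large and $N\ge\log^2n$. If $n\ge N(\log n)^{C}$, then with high probability every such object is recovered exactly from noise-free data, up to translation and scale, by maximizing the contrast of the deconvolved image subject to its nonnegativity. The number of modes is optimal up to the logarithmic factor, and small noise causes a proportional error. If $n\ge N^{3/2}(\log n)^{C}$, the object can be computed in polynomial time without an initial guess. Neither result needs sparsity or phase retrieval. Exactness comes from the zeros of the speckle field.

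**Keywords:** *Inverse problems, Nonnegativity, Imaging through scattering media, Blind deconvolution, Optical vortices, Phase retrieval.*

## 1 Introduction

Imaging an incoherent object $f$ through a thin scattering layer leads to the equation
$$f*h=I,\tag{1}$$
where $I$ is the camera image and the speckle pattern $h$ is unknown.

We use the Gaussian model of speckle [5] on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. Fix a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior, for example a disk. The pupil is $P=L\Omega\cap\mathbb Z^2$, and
$$h=|E|^2,\qquad E(x)=n^{-1/2}\sum_{\xi\in P}a_\xi e^{2\pi i\xi\cdot x},\qquad n=|P|,$$
where the $a_\xi$ are independent standard complex Gaussians. The image contains on the order of $n$ speckle grains.

The object consists of point sources on the grid $G=(W^{-1}\mathbb Z/\mathbb Z)^2$, which has $N=W^2$ points. Thus $(f*h)(x)=\sum_{y\in G}f(y)h(x-y)$. We call $f$ *admissible* if $f\ge0$, $\sum f=1$, and its discrete Fourier transform has no zeros. On any support, almost all normalized amplitudes are admissible. An admissible $f$ has a convolution inverse $f^{-1}$, and we put $\kappa=\sum_y|f^{-1}(y)|$.

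Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies in $P-P$. We are given $I^\delta\in\mathcal P$ with
$$\|I^\delta-I\|_\infty\le\delta .\tag{2}$$

The usual approach to (1), due to Katz, Heidmann, Fink and Gigan [8], replaces the autocorrelation of $h$ by a delta function. This estimates $|\hat f|$ and leaves a phase retrieval problem. Muoi, Hào, Sahoo, Tang, Cong and Dang [14] treat that problem by nonnegative sparse regularization. Three difficulties remain. The estimate of $|\hat f|$ is inexact even for $\delta=0$, because $n$ is finite. Exact Fourier magnitudes need not determine $f$. Finally, the algorithms are not known to reach $f$ without a good starting point.

Here we impose nonnegativity on the other factor in (1). We look for an inverse filter $q$ that solves
$$\max_{q\in\mathcal C}\ \Gamma(q):=\int_{\mathbb T}(q*I^\delta)^2,\qquad 
\mathcal C=\Big\{q\in\mathbb R^G:\ \sum q=1,\ \ q*I^\delta\ge0\text{ on }\mathbb T\Big\}.\tag{3}$$
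The mean of $q*I^\delta$ is fixed on $\mathcal C$, so (3) maximizes contrast. The reconstruction is $q^{-1}$, and its error is
$$\operatorname{err}(q)=\min_{y\in G}\|q^{-1}-f(\cdot-y)\|,$$
where $\|\cdot\|$ is the Euclidean norm. The field $E$ has on the order of $n$ zeros, called optical vortices [3]. They are hidden in $I$, but for $\delta=0$ each gives an active constraint at $q=f^{-1}$.

The results below hold for large $n$ and $N\ge\log^2n$, with high probability, and for all admissible objects simultaneously.

- If $n\ge N(\log n)^{C_0}$ and $\kappa\delta\le c/\sqrt N$, every solution of (3) has error at most $C\kappa\delta$. Exact data give the exact object, including its orientation (Theorem 3.2). No method recovers all admissible objects when $n<cN$.
- Under the same conditions, maximizing one linear function over $\mathcal C$ gives the same accuracy, provided one has a trial object in which one translate of $f$ dominates by a fixed margin (Theorem 4.1).
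- If $n\ge N^{3/2}(\log n)^{C_0}$ and $\kappa\delta\le n^{-6}$, a polynomial-time algorithm recovers $f$ from the image alone (Theorem 4.2).

The grid spacing is about $\sqrt{n/N}$ grains, so the first two results allow a spacing within a polylogarithmic factor of the diffraction limit. The exponent $C_0$ produced by our proof is large. To our knowledge, no exact recovery theorem was previously known for this model with finitely many grains.

The ingredients of (3) have a long history. Sharpness maximization goes back to Muller and Buffington [13], and nonnegativity constraints on inverse filtering were used by Kundur and Hatzinakos [10]. Donoho [4] proved large-sample consistency of deconvolution for independent non-Gaussian inputs. The uniqueness argument of Lane and Bates [11] needs two compactly supported factors and does not apply to a periodic pattern filling the frame. Wu, Katz, Shao and Gigan [21] demonstrated experimentally that the bispectrum of one speckle image yields approximate Fourier phases. Bispectrum inversion is analyzed for other observation models in [2, 12].

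The closest exact results concern sparse blind deconvolution. Sun and Donoho [19] refine a rough filter by convex optimization, and our condition on the trial object is modeled on their gap condition. Qu, Li and Zhu [17] recover a filter of length $N$ from about $N^5$ channels, and Shi and Chi [18] do so approximately from about $N^{4.5}$. These works assume inputs with a positive fraction of zero entries, whereas speckle vanishes only on a null set. In our setting, $n/N$ plays the role of the number of channels.

Section 2 collects properties of the speckle pattern. Section 3 proves exactness of (3), and Section 4 gives the algorithms. Section 5 relates the results to phase retrieval.

## 2 Properties of the speckle pattern

Put $\ell=\log n$ and $M=\sqrt{n/N}$. Constants depend only on $\Omega$ and on parameters fixed in the statement concerned. "With high probability" means with probability $1-O(n^{-10})$, and $o(1)$ refers to $n\to\infty$. Throughout we make the following assumption.

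**Assumption 1.** *We have $n\ge n_0$, $N\ge\ell^2$ and $n\ge N\ell^{C_0}$, where $C_0$ and $n_0$ are sufficiently large constants.*

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mathbb T$. For matrices, $\|\cdot\|$ is the operator norm. The indicator of $y\in G$ is $\mathbf 1_y$. For a residue class $\omega\in\mathbb Z^2/W\mathbb Z^2$, let $\hat r(\omega)=\sum_yr(y)e^{-2\pi i\omega\cdot y}$, and let $u_\omega$ be the part of the Fourier series of $u$ with frequencies in $\omega$. Then
$$(r*u)_\omega=\hat r(\omega)u_\omega,\qquad \|r\|^2=N^{-1}\sum_\omega|\hat r(\omega)|^2,\qquad\|u_\omega\|_\infty\le\|u\|_\infty .$$

For a trigonometric polynomial $u$ with frequencies of size $O(L)$, define
$$u^\sharp(x)=\max_{0\le j\le2}\ \sup_{|x'-x|\le1/L}L^{-j}|\nabla^ju(x')| .$$
The Sobolev inequality on balls of radius $1/L$, integrated over their centers, gives
$$\|u^\sharp\|_2\le C\|u\|_2.\tag{4}$$
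By stationarity, $\mathbb E\,E^\sharp(0)^2\le C$.

The processes $E_\omega$ are independent, with covariance functions $m_\omega(x)=n^{-1}\sum_{\xi\in P\cap\omega}e^{2\pi i\xi\cdot x}$. The set $P\cap\omega$ corresponds to the lattice points in a translate of $(L/W)\Omega$, and $L/W\asymp M$. Counting these points, and summing a geometric series along each of their $O(M)$ rows, gives
$$m_\omega(0)=\frac{1+O(1/M)}{N},\qquad |m_\omega(x)|\le\frac C{NM}\quad\text{if }\operatorname{dist}(Wx_1,\mathbb Z)\ge\tfrac14 .\tag{5}$$
Each class contains $O(M^2)$ points of $P-P$.

We have $h_\omega=\sum_\alpha E_{\alpha+\omega}\overline{E_\alpha}$. By Wick's formula, the joint cumulant of $h_{\omega_1}(x^1),\dots,h_{\omega_j}(x^j)$ vanishes unless $\omega_1+\dots+\omega_j=0$. In that case it is the sum, over the $(j-1)!$ cyclic orderings of the factors, of
$$\sum_\alpha\prod_{k=1}^jm_{\alpha+\omega_1+\dots+\omega_k}(x^k-x^{k+1}),\qquad x^{j+1}=x^1 .\tag{6}$$
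In particular, $\mathbb E|h_\omega(x)|^2=(1+O(1/M))/N$ for $\omega\ne0$.

We write $X\prec t$ if $(\mathbb E|X|^k)^{1/k}\le(k\ell)^Ct$ for all $k\ge2$, with $C$ independent of $C_0$. This relation is stable under a bounded number of products, under averages, and under maxima of polynomially many variables. It implies $|X|\le\ell^{C'}t$ with probability at least $1-n^{-20}$.

Each $h(x)$ is a standard exponential variable, and Bernstein's inequality bounds $\|E\|_\infty$ by twice the maximum of $|E|$ on a mesh of $O(n)$ points. Hence $\mathbb P(\|h\|_\infty>4t)\le Cne^{-t}$ and $\|h\|_\infty\prec1$. Gaussian hypercontractivity gives $h_\omega(x)\prec N^{-1/2}$ for $\omega\neq0$.

Let $\Lambda$ be a linear map from the complexification of $\mathcal P$ to matrices, and let $(g^j)$ be an orthonormal basis. Put
$$V(\Lambda)^2=\max\Big(\Big\|\sum_j\Lambda(g^j)\Lambda(g^j)^*\Big\|,\ \Big\|\sum_j\Lambda(g^j)^*\Lambda(g^j)\Big\|\Big).$$
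Then $V$ is a norm that does not depend on the basis. For scalar $\Lambda$ it is the norm of the functional.

**Lemma 2.1.** *Let $F$ be a polynomial on $\mathcal P$ with values in matrices of size at most $N$. If $V(F'(h))\prec t$, then $\|F(h)-\mathbb EF(h)\|\prec t/\sqrt n$. For matrices indexed by residue classes, and any permutation $\pi$ of the classes, the following bounds hold.*

*(a) If $\Lambda(g)=\int\operatorname{diag}(g_{\pi(\alpha)}(x))\,Y_x\,dx$, then $V(\Lambda)^2\le\int\|Y_x\|^2dx$. The same holds with the diagonal factor on the right.*

*(b) If the entry $(\alpha,\beta)$ of $\Lambda(g)$ is a functional of $g_{\pi(\alpha+\beta)}$ of norm at most $t$, then $V(\Lambda)\le t\sqrt N$.*

*Proof.* The Maurey–Pisier inequality [16] states that a Banach-valued polynomial $H$ of a standard Gaussian vector satisfies $\|H(a)-\mathbb EH\|_{L^k}\le\frac\pi2\|H'(a)\tilde a\|_{L^k}$, where $\tilde a$ is an independent copy of $a$. Here $H'(a)\tilde a=F'(h)g$ with $g=2\operatorname{Re}(\bar E\tilde E)$.

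Given $E$, the function $g$ is Gaussian, and $\operatorname{Var}\langle g,u\rangle\le2\|h\|_\infty\|u\|_2^2/n$ for $u\in\mathcal P$. By Jensen's inequality we may replace it by $(2\|h\|_\infty/n)^{1/2}$ times a standard Gaussian vector in $\mathcal P$. The image of such a vector under $\Lambda$ has $L^k$ norm at most $C\sqrt{k+\ell}\,V(\Lambda)$, by the bound for matrix Gaussian series [20]. This proves the first claim.

For (a) and (b), use the basis of exponentials. In (a), each $\Lambda(g^j)$ has only one nonzero row. The first sum in the definition of $V$ is therefore diagonal, and Bessel's inequality bounds its entries by $\int\|Y_x\|^2$. Bessel's inequality in each row also gives $\sum_j\|\Lambda(g^j)v\|^2\le\int\|Y_xv\|^2$. In (b), each $\Lambda(g^j)$ has at most one nonzero entry in each row and column. Both sums are then diagonal, with entries at most $Nt^2$. ∎

**Lemma 2.2.** *With high probability,*
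$$\|h\|_\infty\le C\ell,\qquad \min_{\mathbb T}h_0\ge\tfrac12,\qquad \max_{\omega\ne0}\big|N\|h_\omega\|_2^2-1\big|\le\ell^C/M=o(1).$$
*In particular, $\|d*h\|_2\le2\|d\|$ whenever $\sum d=0$.*

*Proof.* The first bound was shown above. By (5), $h_0(x)=\sum_\alpha|E_\alpha(x)|^2$ is a sum of $N$ independent exponentials with means $(1+o(1))/N$. Thus $\mathbb P(h_0(x)\le3/4)\le e^{-cN}$. A union bound on a mesh of spacing $1/n$, together with $|\nabla h_0|\le CL\ell$, gives the second bound. Finally, $N\|h_\omega\|_2^2$ has mean $1+O(1/M)$ and a differential of norm $\prec\sqrt N$, so Lemma 2.1 gives the third. ∎

## 3 Nonnegativity and exactness of maximizers

Moving mass from $\mathbf 1_0$ to other grid points blurs $h$ and keeps it nonnegative. We show that every perturbation which keeps $h$ nonnegative at its zeros is close to one of this kind. The combination of a local construction with Gaussian concentration follows an idea of Nazarov and Sodin [15]. The additional difficulty here is uniformity over all filters.

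### 3.1 Zeros of the field

Let $\sigma(x)$ be the smallest singular value of the real $2\times2$ Jacobian $L^{-1}\nabla E(x)$, and let $\operatorname{cut}(t)=\min(1,(2-t)_+)$. For $D\ge1$ and $0<\rho\le1/(128D^3)$, define
$$\Phi(x)=\operatorname{cut}\Big(\frac{E^\sharp(x)}D\Big)\operatorname{cut}\Big(\frac1{D\sigma(x)}\Big)\operatorname{cut}\Big(\frac{|E(x)|}\rho\Big).$$
Replacing $E$ by $\tilde E$ changes $\Phi(x)$ by at most $C_{D,\rho}(E-\tilde E)^\sharp(x)$.

**Lemma 3.1.** *If $\Phi(x)>0$, then $E$ has exactly one zero $z(x)$ within distance $8D\rho/L$ of $x$. For $u\in\mathcal P$,*
$$\int_{\{\Phi>0\}}|u(x)-u(z(x))|^2dx\le C_D\,\rho^4\|u\|_2^2,$$
*where $C_D$ does not depend on $\rho$.*

*Proof.* Measure lengths in units of $1/L$. On the ball of radius $\rho_0=1/(8D^2)$ about $x$, the Jacobian differs from $\nabla E(x)$ by at most $1/(4D)\le\sigma(x)/2$. So $x'\mapsto x'-\nabla E(x)^{-1}E(x')$ is a $\frac12$-contraction there. It maps the ball of radius $8D\rho\le\rho_0/2$ about $x$ into itself. This gives $z(x)$, and shows that no other zero lies within $\rho_0/2$ of it.

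The balls of radius $\rho_0/4$ about the distinct points $z(x)$ are therefore disjoint. For every $x'$ in the ball about $z(x)$ we have $|u(x)-u(z(x))|\le8D\rho\,u^\sharp(x')$. Averaging over $x'$ bounds the integral by $(8D\rho)^2(32D\rho/\rho_0)^2\|u^\sharp\|_2^2$. Now use (4). ∎

**Lemma 3.2.** *For $\eta\in(0,1)$ there are $c_*\in(0,1)$ and $D$ such that the following holds for all sufficiently small $\rho$ and all $n\ge n_0(\eta,\rho)$. Let $d^\nu,w^\nu\in\mathbb R^G$, $0\le\nu\le p$, satisfy*
$$\sum_yd^\nu(y)=0,\qquad\sum_\nu\|d^\nu\|^2\le1,\qquad\sum_\nu\|w^\nu\|^2\le1,\qquad\sum_\nu\langle w^\nu,d^\nu\rangle\ge\eta .$$
*Suppose that $w^0(0)$ is nonnegative and is the largest entry of all the $w^\nu$. Let $h^0=h$, and let $h^1,\dots,h^p$ be independent copies. Then*
$$\mathbb P\Big(\Phi(0)=1,\ \sum_\nu(d^\nu*h^\nu)(0)\le-c_*\Big)\ge c_*\rho^2 .$$

*Proof. Step 1: reduction to independent samples.* By (5), the covariance $\Sigma$ of $(E(-y))_{y\in G}$ has eigenvalues $1+O(1/M)$. Its diagonal entries equal one. Write this vector as $\Sigma^{1/2}Z^0$ with $Z^0$ standard complex Gaussian, and define $Z^\nu$ similarly for the copies. The matrix $\Sigma^{1/2}\operatorname{diag}(d^\nu)\Sigma^{1/2}-\operatorname{diag}(d^\nu)$ has trace zero and Frobenius norm $O(\|d^\nu\|/M)$.

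Put $Z_*=Z^0(0)$, and let $j$ run over the pairs $(\nu,y)\ne(0,0)$. Up to errors of order $1/M$ in $L^2$, we have $E(0)=Z_*$ and
$$\sum_\nu(d^\nu*h^\nu)(0)=d^0(0)|Z_*|^2+\Xi,\qquad \Xi=-d^0(0)+\sum_jd_j(|Z_j|^2-1).\tag{7}$$

*Step 2: a change of measure.* Put $t=w^0(0)+\eta/2\in[\eta/2,2]$. Under a new measure $\mathbb P'$, let the $|Z_j|^2$ be independent exponentials with means $1-w_j/t\in[\eta/4,3/\eta]$. Then
$$\mathbb E'\,\Xi=-\frac1t\Big(\sum_\nu\langle w^\nu,d^\nu\rangle+\frac\eta2d^0(0)\Big)\le-\frac\eta4,\qquad\operatorname{Var}'\Xi\le\frac9{\eta^2}.$$
By Cantelli's inequality, the event $\mathcal A=\{\Xi\le-\eta/8\}$ has $\mathbb P'(\mathcal A)\ge c(\eta)$. The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is
$$\sum_j\big(-w_j/t-\log(1-w_j/t)\big)\le C(\eta)\sum_jw_j^2\le C(\eta).$$
Hence $\mathbb P'(\mathcal A)\log(1/\mathbb P(\mathcal A))\le C(\eta)+\log2$, and $\mathbb P(\mathcal A)\ge c'$ for some $c'=c'(\eta)>0$.

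*Step 3: creating a zero.* Write $E=Z_*k+E^\circ$ with $k(x)=\mathbb E[E(x)\bar Z_*]$. Then $Z_*$ is independent of the pair $(E^\circ,\Xi)$. Both $k^\sharp(0)$ and $\mathbb E\,(E^\circ)^\sharp(0)^2$ are bounded. Since $E(0)-Z_*\to0$ in $L^2$, the covariance of the circular Gaussian vector $L^{-1}\nabla E^\circ(0)$ tends to $4\pi^2$ times the covariance of the uniform distribution on $\Omega$. This limit is positive definite.

We can therefore fix $D\ge2k^\sharp(0)$ so that, with probability at least $c'/2$, the event $\mathcal A$ occurs, $(E^\circ)^\sharp(0)\le D/2$, and the smallest singular value of $L^{-1}\nabla E^\circ(0)$ is at least $2/D$. Intersect this with the independent event $|Z_*|\le\rho/2$, which has probability at least $\rho^2/8$. Let $\rho$ be small. On the intersection, apart from an event of probability $o(1)$, we have $\Phi(0)=1$ and the left side of (7) is at most $-\eta/16$. ∎

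The next lemma is a uniform law of large numbers. Filters with large Fourier coefficients concentrate less well, but they have fewer nonzero coefficients, and the two effects balance.

**Lemma 3.3.** *Fix $D$, $\rho$ and an integer $T\ge2$. Put $R=\ell^4$ and suppose $C_0\ge8T+11$. With high probability,*
$$\Big|\int\phi\,\Psi(v+d*h)-\mathbb E\int\phi\,\Psi(v+d*h)\Big|\le\ell^{-2}\tag{8}$$
*holds simultaneously for $\phi\in\{\Phi,1\}$, all 1-Lipschitz $\Psi:\mathbb R\to[0,1]$, all $K\in\{1,R,R^2,\dots\}$ with $K\le R^T\sqrt N$, and all $d\in\mathbb R^G$, $v\in\mathcal P$ such that:*

1. *$\sum d=0$, $\|d\|\le1$, $|\hat d|\le K$, and $\hat d$ has at most $NR^{2T}/K^2$ nonzero values;*
2. *$\|v\|_2\le2$, and at most $N/(RK)^2$ of the $v_\omega$ are nonzero.*

*The expectation is taken with $\Psi,d,v$ held fixed.*

*Proof.* First fix $K,\Psi,d,v$. On the set $\{\|h\|_\infty\le C\ell\}$ we have
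$$\|d*(h-\tilde h)\|_2\le K\|h-\tilde h\|_2\le CK\sqrt{\ell/n}\,\|a-\tilde a\|.$$
Together with (4), this shows that the integral is $CK\sqrt{\ell/n}$-Lipschitz in $a$ on that set. Extend it to a $[0,1]$-valued function with the same Lipschitz constant. The mean changes by $O(n^{-10})$. By Gaussian concentration, the extension deviates from its mean by $\ell^{-2}/2$ with probability at most $2\exp(-cn/(K^2\ell^5))$.

Take $1/n$-nets of the permitted $d$ and $v$. Take also an $\ell^{-3}$-net of the functions $\Psi$ in the supremum norm on $[-\ell^2,\ell^2]$. Including the choice of frequencies, the logarithms of their sizes are respectively
$$O(\ell NR^{2T}/K^2),\qquad O\big(\ell M^2N/(RK)^2\big),\qquad O(\ell^5).$$
Since $n\ge NR^{2T}\ell^{11}\ge K^2\ell^{11}$, all three are $O(n/(K^2\ell^6))$. A union bound over the nets and over $K$ therefore applies.

Passing to the nets changes both terms of (8) by $O(\ell^{-3})$. Here we use Lemma 2.2 and its counterpart in expectation. They also show that $\{|v+d*h|>\ell^2\}$ has measure $O(\ell^{-4})$. ∎

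**Theorem 3.1.** *For $\eta\in(0,1/10]$ there is $c_1>0$ such that, under Assumption 1, the following holds with high probability. If $d\in\mathbb R^G$ satisfies $\sum d=0$ and $d*h\ge-c_1\|d\|$ at every zero of $E$, then*
$$\langle w,d\rangle\le\eta\|w\|\|d\|\quad\text{for every }w\in\mathbb R^G\text{ with }w(0)=\max w\ge0,\tag{9}$$
*and*
$$d(0)\le-\|d\|/2 .\tag{10}$$

*Proof.* Take $c_*$ and $D$ from Lemma 3.2 with $\eta/4$ in place of $\eta$, and put $c_1=c_*/4$. Fix $\rho$ so small that this lemma applies and $4C_D\rho^2<c_*^4/64$. Then fix $T$ with $2/\sqrt T\le\min(\eta/2,c_*^2\rho^2/8)$. We work on the events of Lemmas 2.2 and 3.3. Suppose that (9) fails for unit vectors $d$ and $w$, and put $u=d*h$.

*Step 1: separating the scales.* Consider the sets of frequencies where $R^j<|\hat d|\le R^{j+1}$, for $j\ge0$. For some $j_0\in\{0,\dots,T-1\}$, the sets with $j\equiv j_0\pmod T$ carry at most $1/T$ of $\|d\|^2$. Put $K_\nu=R^{j_0+\nu T}$, and let $p$ be the least index with $K_p\ge\sqrt N$. Then $p\le\ell$ and $K_p\le R^T\sqrt N$.

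Let $d^0$ be the part of $d$ where $|\hat d|\le K_0$. For $1\le\nu\le p$, let $d^\nu$ be the part where $RK_{\nu-1}<|\hat d|\le K_\nu$. These vectors are real and orthogonal, and each has sum zero. Since $|\hat d|\le\sqrt N$,
$$\Big\|d-\sum_\nu d^\nu\Big\|\le T^{-1/2}.$$
Put $v^\nu=\sum_{\nu'>\nu}d^{\nu'}*h$. By Parseval's identity and Lemma 2.2, the triple $(K_\nu,d^\nu,v^\nu)$ satisfies the conditions of Lemma 3.3.

*Step 2: averaging one scale at a time.* Let $\psi(t)=\min(1,(-t-c_*/2)_+)$. With the $d^\nu$ held fixed, define
$$\Psi_0(t)=\mathbb E\big[\Phi(0)\psi(t+(d^0*h)(0))\big],\qquad\Psi_\nu(t)=\mathbb E\,\Psi_{\nu-1}\big(t+(d^\nu*h)(0)\big).$$
These functions are 1-Lipschitz with values in $[0,1]$. Lemma 3.3 is uniform, so it applies although $d^\nu$ and $v^\nu$ depend on $h$. By stationarity, consecutive terms of the list
$$\int\Phi\,\psi(v^0+d^0*h),\quad\int\Psi_0(v^0),\quad\int\Psi_1(v^1),\quad\dots,\quad\int\Psi_p(v^p)=\Psi_p(0)$$
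differ by at most $\ell^{-2}$. The first term is within $2/\sqrt T$ of $\int\Phi\psi(u)$. The last equals $\mathbb E[\Phi(0)\psi(\sum_\nu(d^\nu*h^\nu)(0))]$, with independent copies as in Lemma 3.2.

*Step 3: finding a violated constraint.* Let $w^0=(w+R^{-1}\mathbf 1_0)/2$. For $\nu\ge1$, let $w^\nu$ be half the projection of $w$ onto the frequencies of $d^\nu$. There are at most $N/R^2$ such frequencies, so $|w^\nu(y)|\le1/(2R)\le w^0(0)$. Moreover $\sum\|w^\nu\|^2\le1$ and
$$\sum_\nu\langle w^\nu,d^\nu\rangle\ge(\eta-T^{-1/2}-R^{-1})/2\ge\eta/4 .$$
Lemma 3.2 gives $\Psi_p(0)\ge c_*^2\rho^2/2$, and hence $\int\Phi\psi(u)\ge c_*^2\rho^2/4$.

Thus $\Phi>0$ and $u<-c_*/2$ on a set of measure at least $c_*^2\rho^2/4$. By hypothesis, $u(z(x))\ge-c_*/4$. Lemma 3.1 now yields $c_*^4\rho^2/64\le4C_D\rho^4$, contrary to the choice of $\rho$. This proves (9).

The vectors $w$ in (9) form the polar cone of
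$$\mathcal K=\Big\{k\in\mathbb R^G:\ k(y)\ge0\text{ for }y\ne0,\ \sum k\le0\Big\}.$$
So (9) says that $\|d-k\|\le\eta\|d\|$ for some $k\in\mathcal K$. Every $k\in\mathcal K$ satisfies $k(0)\le-\|k\|/\sqrt2$. Therefore $d(0)\le(\eta-(1-\eta)/\sqrt2)\|d\|$, which gives (10). ∎

### 3.2 Exact recovery

**Theorem 3.2.** *Under Assumption 1, the following holds with probability at least $1-n^{-9}$. For every admissible $f$ and all data (2) with $\kappa\delta\le c/\sqrt N$, Problem (3) has a solution. Every solution $q$ is invertible and satisfies*
$$\operatorname{err}(q)\le C\kappa\delta .$$
*In particular, if $\delta=0$, then $q^{-1}$ is a translate of $f$ and $q*I$ is a translate of $h$.*

*Proof.* Apply Theorem 3.1 with $\eta=1/20$. Put $\varepsilon=\kappa\delta$ and $\zeta=f^{-1}*(I^\delta-I)$, so that $\|\zeta\|_\infty\le\varepsilon$. In the variable $r=q*f$ we have $q*I^\delta=r*(h+\zeta)$. We write $d=r-\mathbf 1_0$.

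The filter $r_\varepsilon=(1-2\varepsilon)\mathbf 1_0+2\varepsilon/N$ is feasible, since $r_\varepsilon*(h+\zeta)\ge2\varepsilon h_0-\varepsilon\ge0$. It lies within $2\varepsilon$ of $\mathbf 1_0$.

For any feasible $r$ and any zero $z$ of $E$,
$$(d*h)(z)=(r*h)(z)\ge-|(r*\zeta)(z)|\ge-\varepsilon-\varepsilon\sqrt N\|d\| .$$
Taking $c\le c_1/2$, we obtain the alternative
$$\|d\|<2\varepsilon/c_1,\qquad\text{or (9) and (10) hold.}\tag{11}$$

Put $\Gamma_0=\|h+\zeta\|_2^2$ and $\lambda_\omega=N\|h_\omega+\zeta_\omega\|_2^2$. Then $\Gamma(q)-\Gamma_0=N^{-1}\sum_{\omega\ne0}(|\hat r(\omega)|^2-1)\lambda_\omega$. For small $c$, Lemma 2.2 gives $|\lambda_\omega-1|\le1/40$ for $\omega\ne0$. Hence
$$\big|\Gamma(q)-\Gamma_0-(\|r\|^2-1)\big|\le\tfrac1{40}(2\|d\|+\|d\|^2).\tag{12}$$
In particular, $|\Gamma(q)-\Gamma_0|\le3\|d\|$ when $\|d\|\le1/2$.

Replacing $(f,h)$ by $(f(\cdot-y),h(\cdot+y))$ preserves the image, the number $\Gamma_0$, and the conclusions of Lemma 2.2 and Theorem 3.1. For a given $q\in\mathcal C$ we may therefore assume that $r(0)=\max r>0$. In the second case of (11), inequality (10) and $d(0)>-1$ give $\|d\|\le2$, so $\|r\|\le3$. Taking $w=r$ in (9), we find
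$$\|r\|^2-1=\langle r,d\rangle+d(0)\le\big(\tfrac3{20}-\tfrac12\big)\|d\| .$$
By (12), in both cases of (11),
$$\Gamma(q)\le\Gamma_0+C\varepsilon-\|d\|/4 .\tag{13}$$

We have shown that $\mathcal C$ is nonempty and bounded. It is closed, so a maximizer exists. Comparison with $r_\varepsilon$ gives $\Gamma(q)\ge\Gamma_0-6\varepsilon$ for every maximizer, and (13) then gives $\|d\|\le C\varepsilon$. For small $c$ this implies $|\hat d|\le\sqrt N\|d\|\le1/2$. Hence $q^{-1}=f*r^{-1}$ exists. Since $|\hat f|\le1$, we get $\|q^{-1}-f\|\le2\|d\|$. ∎

**Remark 3.1.** The set $P-P$ has at most $Cn$ points. If $N>Cn$, it misses some class $\omega$. Adding a small multiple of $\cos(2\pi\omega\cdot y)$ to a strictly positive admissible object then leaves its image unchanged. Thus any method that recovers all admissible objects needs $n\ge cN$.

## 4 Numerical algorithms

Problem (3) maximizes a convex function, so it is not a convex program. We first show that one linearization suffices, and then construct a point at which to linearize.

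### 4.1 Linear programming method

Given a trial object $f_0\in\mathbb R^G$, consider the semi-infinite linear program
$$\max_{q\in\mathcal C}\ (q*f_0)(0).\tag{14}$$

**Definition 4.1.** *Let $\mu\in(0,1]$. We call $f_0$ a $\mu$-anchor for $f$ if $f_0=w*f$, where $w\ne0$ and, for some $y\in G$,*
$$w(y)\ge\max\big(0,\max_{y'\ne y}w(y')\big)+\mu\|w\| .$$

**Theorem 4.1.** *Fix $\mu\in(0,1]$, and allow all constants, including those in Assumption 1, to depend on $\mu$. Then Theorem 3.2 holds with Problem (14) in place of Problem (3), simultaneously for all $\mu$-anchors $f_0$ of $f$.*

*Proof.* Use Theorem 3.1 with $\eta=\mu/20$ and keep the notation of the preceding proof. Translate so that $y=0$. The objective is $\langle\check w,r\rangle$, where $\check w(x)=w(-x)$. The vector $\check w-\mu\|w\|\mathbf 1_0$ is permitted in (9) and has norm at most $\|w\|$. In the second case of (11), therefore,
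$$\langle\check w,d\rangle\le\eta\|w\|\|d\|+\mu\|w\|d(0)\le-\mu\|w\|\|d\|/4 .$$
So every feasible $r$ satisfies
$$\langle\check w,d\rangle\le\|w\|\big(C\varepsilon-\mu\|d\|/4\big).\tag{15}$$
Comparison with $r_\varepsilon$ gives $\|d\|\le C\varepsilon$ for every maximizer, and we conclude as before. ∎

### 4.2 Bispectral method

**Assumption 2.** *Assumption 1 holds, and $n\ge N^{3/2}\ell^{C_0}$.*

When $n\ll N^2$, the fluctuations of individual entries of the bispectrum can exceed their means. We therefore multiply pairs of entries to form matrices that are close to rank one in operator norm. Similar squaring devices are used for spiked tensors [7].

For $j=1,2,3$, let $\langle\cdot\rangle_j$ be the average over
$$S_j=\{x\in\mathbb T:\ Wx_1\in[j/3,\,j/3+1/12]+\mathbb Z\}.$$
These sets are invariant under $G$. The second bound in (5) applies to differences of points from distinct sets. Put $b_0=0$ and $J_0=0$, and define
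$$b_\omega=\big(N\langle|I^\delta_\omega|^2\rangle_3\big)^{1/2},\qquad J_\omega=I^\delta_\omega/b_\omega\qquad(\omega\ne0),$$
$$B_j(\alpha,\beta)=N^2\langle J_\alpha J_\beta J_{-\alpha-\beta}\rangle_j,\qquad A_\tau(\alpha,\beta)=B_1(\alpha+\tau,\beta)\overline{B_2(\alpha,\beta+\tau)}.\tag{16}$$
Let $\theta_\omega=\hat f(\omega)/|\hat f(\omega)|$ and $v_\tau(\alpha)=\theta_{\alpha+\tau}\bar\theta_\alpha$.

**Lemma 4.1.** *Under Assumption 2, with high probability, $\|A_\tau-4v_\tau v_\tau^*\|=o(N)$ uniformly over $\tau\ne0$, admissible $f$, and data with $\kappa\delta\le n^{-6}$.*

*Proof.* First let $\delta=0$. In this proof we replace $h_0$ by zero and write
$$\gamma=\alpha+\beta+\tau,\qquad s=1+N/\sqrt n\le2\sqrt N .$$
Put $X_\omega=N\langle|h_\omega|^2\rangle_3$ for $\omega\neq0$, $X_0=1$, and $t_\omega=2-X_\omega$. Define $\tilde B_j$ like $B_j$, with $h$ in place of $J$.

As in Lemma 2.2, $X_\omega-1\prec1/M$. The differential of $X_\omega$ in the direction $g$ involves only $g_{\pm\omega}$ and has norm $\prec\sqrt N$. Each entry of $\tilde B_j$ has bounded mean by (6), and a differential of norm $\prec N$. Hence $\tilde B_j(\alpha,\beta)\prec s$.

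Since $J_\omega=\theta_\omega X_\omega^{-1/2}h_\omega$,
$$A_\tau(\alpha,\beta)=\frac{v_\tau(\alpha)}{\sqrt{X_\alpha X_{\alpha+\tau}}}\cdot\frac{\tilde B_1(\alpha+\tau,\beta)\overline{\tilde B_2(\alpha,\beta+\tau)}}{X_\gamma}\cdot\frac{\overline{v_\tau(\beta)}}{\sqrt{X_\beta X_{\beta+\tau}}}.$$
We have $1/X_\gamma-t_\gamma=(1-X_\gamma)^2/X_\gamma$. Replacing $1/X_\gamma$ by $t_\gamma$ therefore changes the matrix by at most $\ell^CNs^2/M^2=o(N)$ in Frobenius norm. It remains to show that
$$\tilde A(\alpha,\beta)=t_\gamma\tilde B_1(\alpha+\tau,\beta)\overline{\tilde B_2(\alpha,\beta+\tau)}$$
is within $o(N)$, in operator norm, of the matrix whose entries all equal $4$.

*Step 1: the mean.* Entries where one of $\alpha,\beta,\alpha+\tau,\beta+\tau,\gamma$ vanishes are zero. They occupy two rows, two columns and one antidiagonal, and contribute an error $O(\sqrt N)$.

Every other entry is a combination of a product of six factors $h_\omega$ with prefactor $N^4$ and a product of eight with prefactor $N^5$. Expand their means in cumulants. Blocks of size one vanish. By (5) and (6), a block of size $j$ contributes $O(N^{1-j})$. It gains a factor $M^{-2}$ if it involves more than one of the sets $S_1,S_2,S_3$, because a cyclic ordering then passes between different sets at least twice.

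The partitions that group the factors by these sets contribute $2\cdot4-4+O(1/M)$ in total. Every other partition has a mixed block. It contributes $O(M^{-2})$ unless all blocks are pairs, in which case it contributes $O(N/M^2)$. In a nonzero pairing, $\alpha+\tau$ must be the negative of one of $\beta,-\alpha,-\beta-\tau,\pm\gamma$. This forces $\alpha=\beta$ or $2\alpha+\beta+2\tau=0$, which allows $O(1)$ entries in each row and column. Thus $\mathbb E\tilde A$ is within $O(N/M+\sqrt N)$ of the required matrix.

*Step 2: a Hankel matrix.* For $x\in S_1$ and $x'\in S_2$, let
$$H_{x,x'}(\alpha,\beta)=t_\gamma h_{-\gamma}(x)h_\gamma(x').$$
Its singular values are the moduli of the sums $\sum_\gamma\chi(\gamma)t_\gamma h_{-\gamma}(x)h_\gamma(x')$, where $\chi$ runs over the characters. By the cumulant bounds in Step 1, each summand has mean $O(1/(NM^2))$.

The functional $g\mapsto g_\omega(x)$ has norm $O(M)$. So the differential of a summand has norm $\prec M/\sqrt N$, and it involves only $g_{\pm\gamma}$. By orthogonality, the differential of the sum has norm $\prec M$. Lemma 2.1 and $M^2\ge\sqrt N$ give
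$$\|H_{x,x'}\|\prec M^{-2}+M/\sqrt n\le2N^{-1/2}.$$

*Step 3: the first average.* For $x\in S_1$, let
$$F_x(\alpha,\beta)=t_\gamma h_{-\gamma}(x)\overline{\tilde B_2(\alpha,\beta+\tau)}=N^2\big\langle h_{-\alpha}(x')H_{x,x'}(\alpha,\beta)h_{-\beta-\tau}(x')\big\rangle_2,$$
where the average is over $x'$. Translating $h$ by $y\in G$ preserves its law and multiplies this entry by $e^{-2\pi i\gamma\cdot y}$. Entries with $\gamma=0$ vanish. Hence $\mathbb EF_x=0$.

Differentiate one factor at a time. The factors $t_\gamma$, $h_{-\gamma}(x)$ and $h_\gamma(x')$ give terms of type (b) in Lemma 2.1, whose entries have norms $\prec s$, $\prec Ms$ and $\prec\sqrt N$ respectively. The two outer factors give terms of type (a), with $\|Y_{x'}\|\prec N^2N^{-1/2}N^{-1/2}=N$ by Step 2. Altogether $V\prec\sqrt n\,s+N\le2\sqrt n\,s$, and so $\|F_x\|\prec s$.

*Step 4: the second average.* We have
$$\tilde A(\alpha,\beta)=N^2\big\langle h_{\alpha+\tau}(x)F_x(\alpha,\beta)h_\beta(x)\big\rangle_1 .$$
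Differentiating $t_\gamma$ or the factor $h_{-\gamma}$ of $\tilde B_1$ gives terms of type (b), whose entries have norms $\prec\sqrt Ns^2$ and $\prec Ns$. Differentiating $h_{\alpha+\tau}$ or $h_\beta$ gives terms of type (a), with $\|Y_x\|\prec N^{3/2}s$ by Step 3. Taking the adjoint of $\tilde A$ exchanges $S_1$ and $S_2$, so the factors of $\tilde B_2$ obey the same bounds. Hence $V\prec N^{3/2}s$, and
$$\|\tilde A-\mathbb E\tilde A\|\prec N^{3/2}s/\sqrt n=N\big(1/M+N^{3/2}/n\big).$$
For large $C_0$, this proves the lemma when $\delta=0$.

Noise replaces $h$ by $h+\zeta$ with $\|\zeta\|_\infty\le n^{-6}$. Each $J_\omega$ is bounded by $C\ell$ and changes by $O(\ell\sqrt Nn^{-6})$. Each entry of $A_\tau$ then changes by $O(\ell^6N^{9/2}n^{-6})=o(1)$. ∎

The matrix $A_\tau$ determines $v_\tau$ only up to a scalar depending on $\tau$. We remove these scalars by averaging an approximate cocycle, a device familiar from the stability of group representations [9].

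**Lemma 4.2.** *Suppose that vectors $u_\tau$ with unimodular entries satisfy $\|u_\tau-c_\tau v_\tau\|\le\varepsilon\sqrt N$ for all $\tau$, where the unimodular numbers $c_\tau$ are unknown and $\varepsilon$ is below an absolute constant. Then one can compute in polynomial time a vector $\vartheta$ such that*
$$\|\vartheta-z\theta'\|\le C\varepsilon\sqrt N,$$
*where $|z|=1$ and $\theta'$ is the vector of Fourier phases of a translate of $f$.*

*Proof.* Write $\partial c(\tau,\tau')=c_\tau c_{\tau'}\bar c_{\tau+\tau'}$. Let $Q(\tau,\tau')$ be the phase of
$$N^{-1}\sum_\alpha u_\tau(\alpha)u_{\tau'}(\alpha+\tau)\overline{u_{\tau+\tau'}(\alpha)} .$$
Since $v_\tau(\alpha)v_{\tau'}(\alpha+\tau)=v_{\tau+\tau'}(\alpha)$, we have $Q=\partial c\cdot e^{i\varphi}$ with $|\varphi|\le C\varepsilon$ everywhere. Compute
$$\Delta(\tau,\tau')=\frac1N\sum_\beta\operatorname{Arg}\frac{Q(\tau,\tau')Q(\tau+\tau',\beta)}{Q(\tau',\beta)Q(\tau,\tau'+\beta)} .$$
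The factors $\partial c$ cancel in the quotient, and the remaining angle is smaller than $\pi$. With $\varphi_1(\tau)=N^{-1}\sum_\beta\varphi(\tau,\beta)$, it follows that
$$\Delta(\tau,\tau')=\varphi(\tau,\tau')+\varphi_1(\tau+\tau')-\varphi_1(\tau')-\varphi_1(\tau).$$
Hence $Q'=Qe^{-i\Delta}$ equals $\partial(ce^{i\varphi_1})$ exactly.

For $\tau=(1,0)$ and $\tau=(0,1)$, choose $c'_\tau$ to be a $W$-th root of $\prod_{j=0}^{W-1}Q'(\tau,j\tau)=(c_\tau e^{i\varphi_1(\tau)})^W$. Extend by $c'_{\tau+\tau'}=c'_\tau c'_{\tau'}/Q'(\tau,\tau')$. Then $c'=ce^{i\varphi_1}\chi$ for a character $\chi$, and $\theta'=\theta\bar\chi$ is the phase vector of a translate of $f$.

The matrix $\Theta(\alpha+\tau,\alpha)=\bar c'_\tau u_\tau(\alpha)$ is within $C\varepsilon N$ of $\theta'\theta'^*$ in Frobenius norm. Take $\vartheta$ to be its leading left singular vector, scaled to norm $\sqrt N$. ∎

---

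**Algorithm 4.1** Reconstruction from one speckle image

**Input:** the Fourier coefficients of $I^\delta$.

1. Compute $b_\omega$ and the matrices $A_\tau$ in (16).
2. Set $u_0\equiv1$. For $\tau\ne0$, let $u_\tau$ be the entrywise phase of a leading left singular vector of $A_\tau$, taking the phase of zero to be $1$.
3. Compute $\vartheta$ as in Lemma 4.2.
4. For $j=0,1,2,3$, let $f_j$ be the real part of the inverse Fourier transform of $(i^jb_\omega\vartheta_\omega)_\omega$. Solve (14) with trial object $f_j$ to obtain $q_j$.
5. Let $q$ be the $q_j$ with the largest value of $\Gamma$.

**Output:** $q^{-1}$.

---

**Theorem 4.2.** *Under Assumption 2, the following holds with probability at least $1-n^{-9}$. For every admissible $f$ and all data (2) with $\kappa\delta\le n^{-6}$, Algorithm 4.1 gives $\operatorname{err}(q)\le C\kappa\delta$. For $0<\varepsilon_0\le n^{-6}$, an error of at most $C(\kappa\delta+\varepsilon_0)$ is reached in time polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon_0)$.*

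*Proof.* By Lemma 4.1, the leading left singular vector of $A_\tau$, scaled to norm $\sqrt N$, is within $o(\sqrt N)$ of a unimodular multiple of $v_\tau$. Taking entrywise phases at most doubles this distance. So Lemma 4.2 applies with $\varepsilon=o(1)$.

For $\omega\ne0$ we have $b_\omega=(1+o(1))|\hat f(\omega)|$. Hence $f_j=w_j*f$ with $\|w_j-\operatorname{Re}(i^jz)\mathbf 1_y\|=o(1)$ for some $y\in G$. For one value of $j$ we have $\operatorname{Re}(i^jz)\ge1/\sqrt2$, and that $f_j$ is a $\frac12$-anchor. The proof of Theorem 4.1 and (12) give $\Gamma(q_j)\ge\Gamma_0-C\kappa\delta$. The selected filter is feasible and has at least this contrast, so (13) gives the error bound.

Steps 1–3 require polynomially many operations on Fourier coefficients, together with singular vector computations that have a constant relative gap. Polynomially many bits suffice for them.

In Step 4, use the coordinates $b_\omega\hat q(\omega)/\sqrt N$, $\omega\neq0$. Distances in these coordinates agree with distances in $r$ up to a factor $1+o(1)$. All feasible $r$ satisfy $\|r\|\le3$. By Lemma 2.2, every $r$ with sum one and within $1/n$ of the constant $1/N$ satisfies $r*(h+\zeta)\ge1/4$. The feasible set therefore lies between two known balls whose radii have a polynomial ratio.

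Membership in this set asks whether a trigonometric polynomial of degree $O(\sqrt n)$ in two variables is nonnegative. This is decidable in polynomial time, because the number of variables is fixed [1]. Given such balls and a membership test, the ellipsoid method finds a feasible $\varepsilon_0$-maximizer of a linear function in polynomial time [6, Section 4.3]. Since (13) and (15) hold at all feasible points, the additional error is $O(\varepsilon_0)$. ∎

## 5 Phase retrieval problem

Theorem 4.1 can also complete the autocorrelation method of [8, 14], and for this Assumption 1 suffices. Let $\delta=0$. The discrete Fourier transform of the autocorrelation of $I$, sampled on $G$, is $N\|I_\omega\|_2^2$. By Lemma 2.2, its square root is $(1+o(1))|\hat f(\omega)|$ for $\omega\ne0$.

Suppose that a phase retrieval method returns phases $\vartheta$ within $\sqrt N/5$ of those of a translate of $f$. Combine them with these magnitudes and take the real part of the inverse transform. The result is $f_0=w*f$ with $\|w-\mathbf 1_y\|\le1/4$ for some $y$, which is a $\frac13$-anchor. Problem (14) then returns the exact object. It removes both the phase error and the error made by treating the autocorrelation of $h$ as a delta function.

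The same applies to a superposition $f_0=f+\check f$ of the object and its twin image. Here $w=\mathbf 1_0+f^{-1}*\check f$, and the second term has norm one. If its entries are at most $1/4$ in modulus, then $f_0$ is a $\frac14$-anchor, and (14) removes the twin.

## 6 Conclusion

In the periodic Gaussian model, one speckle image determines every admissible object on a grid with nearly as many points as there are speckle grains. The reconstruction is Lipschitz stable for small noise, and it takes polynomial time when the grid has at most $n^{2/3}/(\log n)^{C}$ points.

The results are asymptotic, and we have not tested the algorithm numerically. They do not cover sources off the grid, a spacing of a single grain, or a nonperiodic field of view. We also do not know whether the exponent $3/2$ can be lowered for polynomial-time methods without a trial object.
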